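# A Stationary Prior for Non-Stationary Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chassang (2018) shows that natural priors expose Bayesian investors to drawdowns that grow linearly in the horizon $N$. This paper shows that when returns take finitely many values, there is a single stationary and mixing prior under which long-only log-optimal strategies have drawdowns of order $\log N$ on every sequence of returns. The same prior works for all horizons and for a whole interval of proportional trading costs. It also gives near square-root regret, on every time window, to forward-looking agents with small logit payoff shocks, in every finite-state problem whose value function has bounded span. Any prior acquires these properties after an arbitrarily small contamination. The proof uses a fixed point and does not provide an algorithm.

KEYWORDS: robust priors, drawdown control, non-stationary returns, trading costs, hidden Markov models, cost of robustness, U-calibration.

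## 1 Introduction

An investor who doubts that the future will resemble the past has two options. She can look for a better prior, or she can drop priors and optimize against the worst case. The first option has an important advantage: beliefs are formed once, and can then be used by anybody, whatever her horizon or trading costs. A worst-case solution must be worked out for each problem, and the least favorable prior that supports it (Wald, 1950) changes with the problem. Is there one belief that protects all of these investors at once?

Chassang (2018) gives reasons to doubt it. He measures robustness by worst-case drawdowns, that is, by the largest shortfall relative to a reference asset over any time window and any sequence of returns. He shows that every full-support prior over hidden Markov chains with a bounded number of states leads to drawdowns of order $N$, whereas prior-free strategies guarantee order $\sqrt N$. He rationalizes his optimal strategies by priors, but only without trading costs, and with a prior that depends on the horizon and on preferences. Reconciling the Bayesian and prior-free approaches is left as a research agenda.

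This paper shows that a common robust belief exists. It makes four points.

The first concerns long-only investors with log utility, who face finitely many possible returns and pay a proportional cost $\theta\in[0,1]$ on all trades. There is one prior such that, for every horizon and every $\theta$, every Bayesian optimal strategy has worst-case drawdowns $O(\log N)$. In general no strategy achieves a smaller order. The prior can be taken stationary and mixing. An investor who is certain that markets are stationary can therefore be protected against arbitrary non-stationarity.

The second point is that robustness is cheap. Any prior $\mu_0$ becomes robust once a probability $\varepsilon$ is moved to a suitable stationary process. If $\mu_0$ was correct, the loss in expected log wealth over the whole horizon is at most $-\log(1-\varepsilon)$. The contamination must be chosen with care, since a generic one produces a fragile prior.

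The third point is that the result extends beyond portfolio choice. Consider any finite-state decision problem driven by the same outcomes, and an agent with small logit payoff shocks who solves it by dynamic programming under the same prior. If her value function has bounded span, her regret against stationary rules is $O(\sqrt{n\log N})$ on every window of length $n$ and every sequence of outcomes. The prior does not depend on her payoffs, actions, states or transitions.

The fourth point is a limit. When leverage is unrestricted, two investors with different constant relative risk aversions over final wealth cannot share a robust prior, even in a binomial market.

The construction is an equilibrium among stress testers. Each tester is responsible for one investor and one time window, and adds to the prior the scenarios in which that investor does worst, given the prior. A Bayesian cannot do very badly in a scenario that she takes seriously. In equilibrium she takes her worst scenarios seriously, so she never does very badly.

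The idea of a belief under which every sequence looks typical is due to Levin (1976); see also Gács (2005). Related fixed-point and minimax arguments appear in Sandroni (2003), Vovk et al. (2005), Kakade and Foster (2008), Garrabrant et al. (2016) and Kusum (2026). Lemma 1 below is a version of Levin's theorem in which the belief is stationary and mixing. The other new steps turn the performance of forward-looking optimizers into tests, and cover a continuum of optimizers with countably many tests. The suggestion that worst cases be used to build priors is made by Sims (2001).

The paper also contributes to the literature on forecasting for unknown decision makers (Kleinberg et al., 2023, Roth and Shi, 2024, Bechavod et al., 2025, Frongillo et al., 2026, Dewasurendra, 2026). That literature provides algorithms, which this paper does not. However, its agents respond to a forecast of the next outcome. Here agents plan against a law for the entire future, so that their current actions depend on what will be forecast after histories that never occur. A guarantee for all such agents at once appears to be new.

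Logarithmic drawdowns are themselves known to be attainable by fixed-share algorithms (Singer, 1997, Herbster and Warmuth, 1998, Adamskiy et al., 2016). In a frictionless market where any bet is allowed, such algorithms amount to Bayesian updating with regime switches; see also Easley et al. (2025). That argument relies on optimal wealth being linear in the prior. Linearity fails under portfolio constraints, incomplete markets or trading costs.

Section 2 sets up the model. Section 3 states the results for investors, and Section 4 constructs the prior. Section 5 treats general decision problems. Section 6 concludes. Appendix A deals with risk aversion, and Appendix B collects the proofs omitted from the text.

## 2 Framework

### 2.1 Setup

**Returns.** There are assets $i\in\{0,\dots,I\}$. The vector of returns $r_t$ in period $t\ge1$ belongs to a finite set $M\subset(-1,\infty)^{I+1}$. A *prior* is a probability measure on $M^{\mathbb N}$. It has *full support* if every finite history has positive probability.

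**Allocations.** Holdings are vectors $x\in\mathbb R_+^{I+1}$ of dollar amounts, with total $|x|$. Selling one dollar of an asset buys $e^{-\theta}$ dollars of another, where $\theta\in[0,1]$. Thus $y\ge 0$ is *reachable* from $x$ if, for some stochastic matrix $P$,

$$y^j\le x^jP_{jj}+e^{-\theta}\sum_{i\ne j}x^iP_{ij}\quad\text{for all }j.\tag{1}$$

An allocation is a vector of holdings with total 1. The cost of moving between allocations is

$$c_\theta(a,\hat a)=1-\max\{w: w\hat a\text{ is reachable from }a\}.$$

With two assets, this is a case of Chassang's model. It equals $\theta|a^0-\hat a^0|+O(\theta^2)$, which matches his numerical specification to first order.

**Allocation strategies.** A strategy $\alpha$ maps each history $(r_1,\dots,r_{t-1})$ to an allocation $a_t$. Let $a_{t^-}$ be the allocation inherited from period $t-1$, after returns. The investor starts with $W^\alpha_0=1$ in asset 0, and

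$$W^\alpha_t=W^\alpha_{t-1}\,\big(1-c_\theta(a_{t^-},a_t)\big)\big(1+\langle a_t,r_t\rangle\big).\tag{2}$$

### 2.2 Bayesian optimal asset allocation

Given a prior $\mu$, a horizon $N$ and a cost $\theta$, a strategy is *Bayesian optimal* if it maximizes $\mathbb E_\mu[\log W^\alpha_N]$. When $\theta>0$, today's trade depends on beliefs about all remaining periods. There may be several optimal strategies, and the results apply to all of them.

### 2.3 Robust priors

Fix a list of benchmark strategies $\beta_1,\beta_2,\dots$, of which the first $I+1$ each hold a single asset. The rest are arbitrary. For instance, they may include all fixed-weight and moving average rules with rational parameters. The wealth of a benchmark follows (2), except that it pays no cost in period 1.

**Definition 1** (worst-case drawdowns)**.** *The worst-case drawdown of $\alpha$ relative to benchmark $\beta$ is*

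$$\overline{\mathcal D}_N(\alpha,\beta)=\max_{\mathbf r\in M^N}\ \max_{0\le s\le t\le N}\left[\log\frac{W^\beta_t}{W^\beta_s}-\log\frac{W^\alpha_t}{W^\alpha_s}\right].$$

For single-asset benchmarks these are Chassang's drawdowns.

**Definition 2** (robust and fragile priors)**.** *A prior is robust if, for every $\theta\in[0,1]$, Bayesian optimal strategies have worst-case drawdowns $o(N)$ relative to every asset. It is fragile if there is $\kappa>0$ such that, for $\theta=0$ and infinitely many $N$, every Bayesian optimal strategy has a worst-case drawdown of at least $\kappa N$ relative to some asset.*

## 3 Robustness to Non-Stationarity

### 3.1 Fragility of generic priors

One might hope to obtain robustness by giving weight to a sufficiently rich model $\mu_0$. No choice of $\mu_0$ is enough.

**Proposition 1** (generic fragility)**.** *Suppose there are two assets, each of which strictly outperforms the other for some $r\in M$. Fix a prior $\mu_0$ and $\varepsilon\in(0,1]$. The set of priors $\nu$ for which $(1-\varepsilon)\mu_0+\varepsilon\nu$ is fragile contains a dense $G_\delta$ set in total variation.*

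This is in the spirit of Freedman (1965) on generic inconsistency.

### 3.2 The possibility of robust priors

The main result is that a well-chosen $\nu$ works for all investors at once.

**Proposition 2** (a robust prior)**.** *There is an absolute constant $C$ with the following property. Fix $M$, the list of benchmarks, a prior $\mu_0$ and $\varepsilon\in(0,1]$. There exists a stationary, mixing, full-support prior $\nu$ such that, under*

$$\mu=(1-\varepsilon)\mu_0+\varepsilon\nu,$$

*for every horizon $N$, every cost $\theta\in[0,1]$, every Bayesian optimal strategy $\alpha$ and every $k$,*

$$\overline{\mathcal D}_N(\alpha,\beta_k)\le C\log(2N/\varepsilon)+2\log k.\tag{3}$$

*Instead of being mixing, $\nu$ can be taken to be a countable mixture of finite hidden Markov chains.*

Setting $\varepsilon=1$ gives a robust prior that is stationary and mixing. Its holder believes that every regime eventually ends. She is protected because regimes that last for her whole horizon have a probability that is only polynomially small.

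Proposition 2 also identifies the source of Chassang's negative result. Let $\mathcal M_K$ be the set of hidden Markov chains with $K$ states. Apply the last sentence of Proposition 2 with $\varepsilon=1/2$ and with $\mu_0$ a mixture, over all $K$, of full-support priors on $\mathcal M_K$.

**Corollary 1.** *There is a robust prior over finite hidden Markov chains that gives positive probability to every nonempty open subset of every $\mathcal M_K$.*

The bound on the number of states in his Proposition 2 therefore cannot be removed. The next result measures what robustness costs an investor whose original model was right.

**Corollary 2** (cost of robustness)**.** *Let $\varepsilon<1$ and let $\alpha$ be Bayesian optimal under $\mu$. For every $N$, $\theta$ and strategy $\alpha_0$,*

$$\mathbb E_{\mu_0}[\log W_N^{\alpha_0}]-\mathbb E_{\mu_0}[\log W_N^{\alpha}]\le-\log(1-\varepsilon).$$

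Finally, the order of (3) cannot be improved, even by prior-free strategies.

**Proposition 3.** *Suppose there are two assets and $M$ contains $(0,\bar r)$ and $(0,-\bar r)$, with $\bar r\in(0,1)$. There is $\kappa>0$ such that, for all large $N$ and all $\theta$, every strategy has a worst-case drawdown of at least $\kappa\log N$ relative to one of the assets.*

## 4 Constructing Robust Priors

### 4.1 Stress tests

**Definition 3** (tests)**.** *A test with horizon $N$ is a function $T(\mu,\mathbf r)\ge0$ of a full-support prior $\mu$ and a sequence $\mathbf r\in M^N$. It is a continuous function of the marginal of $\mu$ on $M^N$, and it satisfies $\mathbb E_\mu[T(\mu,\cdot)]\le1$ for every such $\mu$.*

**Lemma 1.** *Consider a family of tests with distinct labels $(N,n_1,\dots,n_p)$, where $N$ is the horizon of the test and $p,n_1,\dots,n_p$ are positive integers. For every $\mu_0$ and $\varepsilon\in(0,1]$, there is a stationary, mixing, full-support prior $\nu$ such that, for $\mu=(1-\varepsilon)\mu_0+\varepsilon\nu$ and every test in the family,*

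$$\max_{\mathbf r\in M^N}T(\mu,\mathbf r)\le\frac{3N^3}{\varepsilon}\prod_{i=1}^p4n_i^2.\tag{4}$$

*Instead of being mixing, $\nu$ can be a countable mixture of finite hidden Markov chains.*

*Proof.* Index the tests by $j\ge1$. Give test $j$ the weight $w_j=(3N_j^3\prod_i4n_i^2)^{-1}$. Then

$$\sum_{j\ge1}w_jN_j\le\frac{\pi^2}{18}\sum_{p\ge1}\Big(\frac{\pi^2}{24}\Big)^p<\frac12.$$

Tester $j$ chooses a distribution $\sigma_j\in\Delta(M^{N_j})$ over scenarios. Add an index 0, with $N_0=1$, $w_0=1-\sum_{j\ge1}w_jN_j$, and $\sigma_0$ uniform on $M$.

*The prior induced by a profile.* Given $\sigma=(\sigma_j)_{j\ge1}$, consider a Markov chain with states $(j,\mathbf x,\ell)$, where $j\ge0$, $\sigma_j(\mathbf x)>0$ and $1\le\ell\le N_j$. In this state the return is $x_\ell$. If $\ell<N_j$, the chain moves to $(j,\mathbf x,\ell+1)$. Otherwise it moves to $(j',\mathbf x',1)$ with probability proportional to $w_{j'}\sigma_{j'}(\mathbf x')$.

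The probabilities $w_j\sigma_j(\mathbf x)$ on states $(j,\mathbf x,\ell)$ sum to one and are invariant. Start the chain from them and let $\nu_\sigma$ be the law of returns. The chain is irreducible and positive recurrent, and index 0 makes it aperiodic. Hence $\nu_\sigma$ is stationary and mixing. Index 0 also gives it full support. Considering the initial state $(j,\mathbf x,1)$ shows that

$$\nu_\sigma\big((r_1,\dots,r_{N_j})=\mathbf x\big)\ge w_j\sigma_j(\mathbf x).\tag{5}$$

The joint law of the initial position and the sequence of indices does not depend on $\sigma$. Conditional on them, the probability of a finite history is a polynomial in finitely many $\sigma_j$. By dominated convergence, the finite marginals of $\nu_\sigma$ are continuous in $\sigma$ for the product topology.

*Equilibrium.* Let $\mu_\sigma=(1-\varepsilon)\mu_0+\varepsilon\nu_\sigma$. Map $\sigma$ to the set of profiles $\sigma'$ in which each $\sigma'_j$ is supported on the maximizers of $T_j(\mu_\sigma,\cdot)$. This correspondence has a closed graph and nonempty convex values. It acts on $\prod_j\Delta(M^{N_j})$, a compact convex subset of a locally convex Hausdorff space. Such a correspondence has a fixed point (Fan, 1952, Glicksberg, 1952). At a fixed point, (5) gives

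$$\varepsilon w_j\max_{\mathbf x}T_j(\mu_\sigma,\mathbf x)=\sum_{\mathbf x}\varepsilon w_j\sigma_j(\mathbf x)T_j(\mu_\sigma,\mathbf x)\le\mathbb E_{\mu_\sigma}[T_j(\mu_\sigma,\cdot)]\le1,$$

which is (4).

For the last claim, keep the same initial distribution. Let a scenario with $j\ge1$ repeat forever, and let index 0 generate uniform i.i.d. returns forever. Then $\nu_\sigma$ is a stationary countable mixture of finite hidden Markov chains. Full support, continuity and (5) still hold, so the same argument applies. □

### 4.2 Drawdowns as tests

Intermediate wealth may differ across optimal strategies, so it cannot be used directly in a continuous test. The next lemma provides a proxy. Write $\|\cdot\|$ for the maximum absolute value over $M^N$.

**Lemma 2.** *Fix $N$ and let $\mu$ have full support.*

*(i) All Bayesian optimal strategies at cost $\theta$ have the same final wealth $X_\theta$. It is continuous in $\theta$ and in the marginal of $\mu$ on $M^N$. Every strategy $\alpha'$ satisfies $\mathbb E_\mu[W^{\alpha'}_N/X_\theta]\le1$.*

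*(ii) There are functions $L^\theta_t$ of $(r_1,\dots,r_t)$, continuous in that marginal, such that $\|\log W^\alpha_t-L_t^\theta\|\le1$ for every Bayesian optimal $\alpha$, and*

$$\|L^\theta_t-L^{\theta'}_t\|\le\|\log X_\theta-\log X_{\theta'}\|+N|\theta-\theta'|.$$

*(iii) For every benchmark $\beta$ and $0\le s<t\le N$, the quantity*

$$G^\theta_{\beta,s,t}=\log(W^\beta_t/W^\beta_s)-(L_t^\theta-L_s^\theta)$$

*satisfies $\mathbb E_\mu[\exp G^\theta_{\beta,s,t}]\le e^4$.*

The inequality in (i) is the usual first-order condition for log-optimality (Bell and Cover, 1988).

### 4.3 A continuum of trading costs

Lemmas 1 and 2 handle countably many costs. Rounding $\theta$ to a grid is not enough to handle the rest. Investors with nearby costs have nearby expected utilities, but they could behave very differently on a path of exponentially small probability, and nature is free to choose that path. The remedy is to stress test the dependence on $\theta$ as well.

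**Lemma 3.** *Fix $N$ and $j\ge1$, and let $\theta_i=i2^{-j}$. For every full-support $\mu$,*

$$S_{N,j}\equiv\sum_{i=0}^{2^j-1}\min\big\{(\log X_{\theta_{i+1}}-\log X_{\theta_i})^2,\,1\big\}\quad\text{satisfies}\quad\mathbb E_\mu[S_{N,j}]\le8N^2\,2^{-j}.$$

The sum has $2^j$ terms, yet its expectation vanishes geometrically. The reason is that a change in optimal wealth requires a fall in expected turnover, and turnover can fall by at most $N$ as $\theta$ increases. Lemma 1 converts this bound in expectation into a bound on every path. Chaining, as in Kolmogorov's continuity criterion, then reduces all costs to a grid of polynomial size.

## 5 General Dynamic Decisions

In this section $M$ may be any finite set of outcomes.

**Framework.** A *decision problem* consists of finite sets $Z$ of states and $A$ of actions, an initial state, payoffs $u(z,a,r)\in[0,1]$, and transition probabilities $p(z'|z,a,r)$. Its size is $d=|Z|^2|A||M|$.

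In each period the agent observes past outcomes $h$ and her state, and then acts. As in Rust (1987), each action carries an independent mean-zero Gumbel payoff shock of scale $\eta\in(0,1]$, observed before she acts. Given a full-support prior $\mu$ and a horizon $N$, her optimal behavior is described by $V_{N+1}=0$ and

$$Q_t(h,z,a)=\sum_r\mu(r|h)\Big[u(z,a,r)+\sum_{z'}p(z'|z,a,r)V_{t+1}(hr,z')\Big],$$

$$V_t(h,z)=\eta\log\sum_ae^{Q_t(h,z,a)/\eta},\qquad\pi_t(a|h,z)=e^{(Q_t(h,z,a)-V_t(h,z))/\eta}.$$

The *span* $H=\max_{t,h,z,z'}|V_t(h,z)-V_t(h,z')|$ measures how much being in the wrong state can cost.

Fix a sequence $\mathbf r$. Let $u_t$ be the agent's expected payoff in period $t$, excluding shocks, where the expectation is over her choices and transitions only. Let $u^\beta_t$ be the same quantity for a stationary rule $\beta:Z\to A$ followed from period 1.

**Proposition 4** (one prior for all finite-state problems)**.** *The prior $\mu$ of Proposition 2 can be chosen so that the following also holds, for an absolute constant $C$. For every decision problem, horizon $N$, scale $\eta\in(0,1]$, stationary rule $\beta$, sequence $\mathbf r\in M^N$ and window $\{s+1,\dots,s+n\}\subset\{1,\dots,N\}$,*

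$$\sum_{t=s+1}^{s+n}(u^\beta_t-u_t)\le C(1+H)\sqrt{n\,d\,\log\frac{2Nd}{\varepsilon\eta}}+\eta\,n\log|A|.\tag{6}$$

**Key properties.** Suppose that $p(\cdot|z,a,r)$ and $p(\cdot|z',a,r)$ are always within total variation distance $1-\rho$. Then the span in period $t$ is at most 1 plus $(1-\rho)$ times the span in period $t+1$. Hence $H\le N$ always, and $H\le1/\rho$ if $\rho>0$, whatever the prior.

In particular $H\le1$ if the next state does not depend on the current one. This covers all problems with switching costs. It includes an investor who picks each period from a finite menu of portfolios, with any per-period utility and any trading cost function, once payoffs are scaled to $[0,1]$.

With bounded span and $\eta=1/N$, the bound is $O(\sqrt{n\log N})$ for each problem. The order $\sqrt n$ cannot be improved even for myopic agents (Cesa-Bianchi and Lugosi, 2006). Shocks may be very small, but some randomness is needed. A deterministic agent who must guess a binary outcome is wrong in every period along some sequence, whatever her prior (compare Oakes, 1985).

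## 6 Conclusion

For the investors and agents studied here, robustness to non-stationarity does not require abandoning expected utility, Bayes' rule, a common prior, or even the belief that the world is stationary. It is enough that the prior give polynomially small weight to the scenarios that are worst for those who use it.

The results establish existence and rates. The constants are not optimized, and (3) is not competitive with Chassang's exact minimax drawdowns at practical horizons. Whether a prior with these properties can be computed, and computed efficiently, remains open.

# Appendix

## A Extensions

Proposition 4 allows any attitude toward per-period risk. Proposition 2 allows only log utility of final wealth. The next result shows that other utilities of final wealth raise a real obstacle, at least when leverage is allowed.

**Proposition A.1.** *Let $M=\{(0,\bar r),(0,-\bar r)\}$ with $\bar r\in(0,1)$, let $\theta=0$, and allow any positions that keep wealth positive. Consider two investors with constant relative risk aversions $0<\gamma<\gamma'$ over final wealth. There is $\kappa>0$ such that, for every $N$ and every common full-support prior, one of them has a worst-case drawdown of at least $\kappa N$ relative to one of the assets.*

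*Proof.* Let $\mathbb Q$ be the law of fair coin tosses. The market is complete, and the attainable final wealths are the positive $W$ with $\mathbb E_{\mathbb Q}W=1$. By first-order conditions, the two optimal wealths satisfy $W\propto(d\mu/d\mathbb Q)^{1/\gamma}$ and $W'\propto(d\mu/d\mathbb Q)^{1/\gamma'}$. With $k=\gamma'/\gamma>1$, this gives $W=W'^k/\mathbb E_{\mathbb Q}[W'^k]$.

Suppose all four worst-case drawdowns are at most $D$. Then $W'\ge e^{-D}\prod_t(1+r^1_t)$, so

$$\mathbb E_{\mathbb Q}[W'^k]\ge e^{-kD}m^N,\qquad m=\tfrac12\big[(1+\bar r)^k+(1-\bar r)^k\big]>1.$$

On some path $W'\le1$. On that path $e^{-D}\le W\le e^{kD}m^{-N}$. Hence $D\ge N\log m/(k+1)$. □

## B Proofs

### B.1 Proofs for Section 3

**Proof of Proposition 1.** Let asset 1 strictly outperform at $r^+$, and asset 0 at $r^-$. When $\theta=0$, an optimal strategy maximizes the expected one-period log return after every history of positive probability. Hence there is $q<1$ such that it holds only asset 1 after $h$ whenever $\mu(hr^+)>q\mu(h)$.

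Pick $\xi\in\Delta(M)$ with $\xi(r^+)>q$ and $\xi(r^-)>0$. Pick $b\in(0,1)$ with $2^{-(1-b)}<\xi(r^-)^b$, and write $k=\lfloor bN\rfloor$. Let $U_n$ be the set of $\nu$ for which $\mu=(1-\varepsilon)\mu_0+\varepsilon\nu$ has the following property. For some $N\ge n$ and $h\in M^{N-k}$, we have $\mu(h_jr^+)>q\mu(h_j)$ for all $0\le j<k$, where $h_j$ is $h$ followed by $j$ copies of $r^-$.

The set $U_n$ is open. Along $h_k$, the investor holds the worse asset for $k$ consecutive periods. Thus every $\nu\in\bigcap_nU_n$ yields a fragile prior. By Baire's theorem it remains to show that $U_n$ is dense.

Given $\nu_0$ and $\delta\in(0,1)$, let $\nu=(1-\delta)\nu_0+\delta\nu_h$, where $\nu_h$ plays $h$ and then draws i.i.d. from $\xi$. Then $\mu=(1-\varepsilon\delta)\mu'+\varepsilon\delta\nu_h$ for a prior $\mu'$ that does not depend on $h$. Choose $h$ with $\mu'(h)\le2^{-(N-k)}$. After each $h_j$, the posterior odds against $\nu_h$ are at most

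$$\frac{2^{-(N-k)}}{\varepsilon\delta\,\xi(r^-)^k},$$

which tends to 0. Hence $\nu\in U_n$ for large $N$, and $\nu$ is within $\delta$ of $\nu_0$. □

**Proof of Proposition 2.** The proof uses Lemmas 2 and 3, which are established in Section B.2. For each $N$, let $J=\lceil2\log_2(480N^5/\varepsilon)\rceil$. Apply Lemma 1 to a family that contains the following tests:

- $2^jS_{N,j}/(8N^2)$, with label $(N,j)$, for all $N,j\ge1$;
- $\exp(G^\theta_{\beta_k,s,t}-4)$ at $\theta=i2^{-J}$, with label $(N,k,i+1,s+1,t)$, for all $N,k\ge1$, $0\le i\le2^J$ and $0\le s<t\le N$.

*Step 1: final wealth varies slowly with $\theta$ on every path.* Use (4) and $j^22^{-j/2}\le5$. For $j>J$,

$$\|S_{N,j}\|\le96N^5j^22^{-j}/\varepsilon\le2^{-(j-J)/2}<1.$$

Hence $\|\log X_\theta-\log X_{\theta'}\|\le2^{-(j-J)/4}$ whenever $\theta$ and $\theta'$ are adjacent multiples of $2^{-j}$.

For any $\theta\in[0,1]$, let $\theta^{(j)}=2^{-j}\lfloor2^j\theta\rfloor$. Then $\theta^{(j-1)}$ and $\theta^{(j)}$ are equal or adjacent multiples of $2^{-j}$, and $X_{\theta^{(j)}}\to X_\theta$ by Lemma 2(i). With $\hat\theta=\theta^{(J)}$, it follows that

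$$\|\log X_\theta-\log X_{\hat\theta}\|\le\sum_{i\ge1}2^{-i/4}<6.$$

Since $N2^{-J}\le1$, Lemma 2(ii) gives $\|L^\theta_t-L_t^{\hat\theta}\|\le7$.

*Step 2: drawdowns.* If $y$ is reachable from $x$ at cost $\theta$, then $e^{-|\theta-\theta'|}y$ is reachable at cost $\theta'$. So $\log(1-c_\theta(a,\hat a))$ is 1-Lipschitz in $\theta$. A benchmark's allocations do not depend on $\theta$. Its log growth over any window therefore changes by at most 1 between $\theta$ and $\hat\theta$.

By Lemma 2(ii), the shortfall over $(s,t]$ of any optimal strategy at cost $\theta$ is, on every path, at most

$$G^\theta_{\beta_k,s,t}+2\le G^{\hat\theta}_{\beta_k,s,t}+17\le21+\log\frac{768\,N^7k^2(2^J+1)^2}{\varepsilon}.$$

The last step uses (4). Since $2^J\le2(480N^5/\varepsilon)^2$, this proves (3). □

**Proof of Corollary 2.** Since $\mu\ge(1-\varepsilon)\mu_0$, Lemma 2(i) gives $\mathbb E_{\mu_0}[W^{\alpha_0}_N/W^\alpha_N]\le1/(1-\varepsilon)$. Apply Jensen's inequality. □

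**Proof of Proposition 3.** Suppose both worst-case drawdowns are at most $D$, and let $m=\lceil(D+1)/\log(1+\bar r)\rceil$. Take any history with at least $m$ periods remaining, and consider the $2^m$ continuations made of returns $(0,\pm\bar r)$.

Wealth is a supermartingale under fair coin tosses, so its growth factor averages at most 1 over these continuations. Along the one that always rises, the factor is at least $e^{-D}(1+\bar r)^m\ge2$. Along some other one, it is therefore at most $(2^m-2)/(2^m-1)\le1-2^{-m}$.

Concatenating such continuations produces a drawdown of at least $\lfloor N/m\rfloor2^{-m}$ relative to asset 0. Hence $N\le m(1+D2^m)$, so that $\log N=O(1+D)$. □

### B.2 Proofs for Section 4

A *plan* is a sequence of holdings $y_t$, each depending on $(r_1,\dots,r_{t-1})$, with $y_t$ reachable from $x_t$. Here $x_1$ is one dollar of asset 0 and $x^i_{t+1}=y^i_t(1+r^i_t)$. Its final wealth is $|x_{N+1}|$. A *routing rule* $\mathbf P$ assigns a stochastic matrix to each history and applies (1) with equality. Denote its final wealth by $X(\mathbf P,\theta)$.

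Strategies and routing rules generate plans. Conversely, each plan is weakly dominated by the strategy that uses the same allocations, and by the routing rule that uses the same matrices. The three formulations therefore have the same optimal final wealths. We use three facts.

(a) Plans form a convex set, because (1) is linear in the flows $x^iP_{ij}$.

(b) Any $y\ge0$ with $|y|\le e^{-\theta}|x|$ is reachable from $x$, using $P_{ij}=y^j/|y|$ if $y\neq0$. Any reachable $y$ has $|y|\le|x|$.

(c) On each path, $X(\mathbf P,\theta)=\sum_{n=0}^Nb_ne^{-\theta n}>0$, with coefficients $b_n\ge0$ that do not depend on $\theta$. Hence $\log X(\mathbf P,\theta)$ is convex in $\theta$, with derivative in $[-N,0]$.

**Proof of Lemma 2.** (i) Routing rules form a compact set and $X(\mathbf P,\theta)$ is continuous, so an optimum exists. By (a), strict concavity and full support, optimal final wealth is unique. Berge's maximum theorem then gives continuity. If $X'$ is the final wealth of any plan, differentiating $\mathbb E_\mu\log((1-\lambda)X_\theta+\lambda X')$ at $\lambda=0$ gives

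$$\mathbb E_\mu[X'/X_\theta]\le1.\tag{7}$$

(ii) For a history $h$ of length $t$, let $v^\theta_t(h)$ be the highest conditional expected log final wealth attainable after $h$ from one dollar of asset 0. It is continuous in $\mu$, and $N$-Lipschitz in $\theta$ by (c). Define

$$L^\theta_t(h)=\mathbb E_\mu[\log X_\theta\mid h]-v^\theta_t(h).$$

Continuity and the bound on $\|L_t^\theta-L_t^{\theta'}\|$ follow.

Let an optimal $\alpha$ hold $x$ after $h$, so that $|x|=W^\alpha_t$. By full support, $\mathbb E_\mu[\log X_\theta\mid h]$ is the highest conditional value attainable from $x$. By (b), from $x$ one can copy at scale $e^{-\theta}|x|$ any plan that starts from one dollar. From one dollar, one can copy at scale $e^{-\theta}/|x|$ any plan that starts from $x$. Hence $|L^\theta_t(h)-\log W^\alpha_t|\le\theta\le1$.

(iii) Let $\alpha$ be optimal and let $R=(W^\beta_t/W^\beta_s)/(W^\alpha_t/W^\alpha_s)$. Consider the plan that holds

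- the holdings of $\alpha$ in periods $1,\dots,s$;
- $e^{-\theta}W^\alpha_s/W^\beta_s$ times the holdings of $\beta$ in periods $s+1,\dots,t$;
- $e^{-2\theta}R$ times the holdings of $\alpha$ in periods $t+1,\dots,N$.

Both switches are feasible by (b). Final wealth is at least $e^{-2\theta}RX_\theta$, so (7) gives $\mathbb E_\mu R\le e^{2}$. By (ii), $\exp G^\theta_{\beta,s,t}\le e^2R$. □

**Proof of Lemma 3.** Let $\delta=2^{-j}$ and let $\mathbf P_i$ be an optimal routing rule at $\theta_i$. Define $f_i(\theta)=\mathbb E_\mu\log X(\mathbf P_i,\theta)$ and $g_i=f_i'(\theta_i)\in[-N,0]$. Convexity, and optimality of $\mathbf P_{i+1}$ at $\theta_{i+1}$, give

$$f_i(\theta_i)\le f_i(\theta_{i+1})-\delta g_i\le f_{i+1}(\theta_{i+1})-\delta g_i\le f_{i+1}(\theta_i)+\delta(g_{i+1}-g_i).$$

Let $Y_i=\log X(\mathbf P_{i+1},\theta_i)-\log X_{\theta_i}$. The display says that $-\mathbb E_\mu Y_i\le\delta(g_{i+1}-g_i)$, and (7) says that $\mathbb E_\mu e^{Y_i}\le1$. The inequality $e^y-1-y\ge\frac13\min\{y^2,1\}$ holds for all real $y$. Summing over $i$, the terms $g_i$ telescope:

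$$\sum_i\mathbb E_\mu\min\{Y_i^2,1\}\le3\sum_i\mathbb E_\mu[e^{Y_i}-1-Y_i]\le3N\delta.$$

By (c), $Y_i$ differs from $\log X_{\theta_{i+1}}-\log X_{\theta_i}$ by at most $N\delta$. The $i$th term of $S_{N,j}$ is thus at most $2\min\{Y_i^2,1\}+2N^2\delta^2$. There are $1/\delta$ terms, so $\mathbb E_\mu S_{N,j}\le6N\delta+2N^2\delta\le8N^2\delta$. □

### B.3 Proofs for Section 5

**Proof of Proposition 4.** It suffices to treat $\eta=1/m$ with $m$ an integer. Indeed, for general $\eta$ let $m=\lceil1/\eta\rceil$, and multiply both $u$ and $\eta$ by $1/(m\eta)\in[1/2,1]$. Choices are unchanged, while regret and span are multiplied by the same factor. We also number states and actions so that the initial state is 1.

*Step 1: a test for each problem.* Fix a problem, $N$, $m$, $\beta$, a window and a full-support $\mu$. Let $h_t=(r_1,\dots,r_{t-1})$. Given $h_t$, let $\zeta_t$ and $\zeta^\beta_t$ be the laws of the period-$t$ state under the agent's behavior and under $\beta$. Define

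$$\Phi_t=\sum_z\big(\zeta^\beta_t(z)-\zeta_t(z)\big)V_t(h_t,z),\qquad Y_t=u^\beta_t-u_t+\Phi_{t+1}-\Phi_t-\eta\log|A|.$$

Then $|\Phi_t|\le H$. By the definition of $Q_t$,

$$\mathbb E_\mu[u^\beta_t-u_t+\Phi_{t+1}\mid h_t]=\sum_z\zeta^\beta_t(z)Q_t(h_t,z,\beta(z))-\sum_{z,a}\zeta_t(z)\pi_t(a|h_t,z)Q_t(h_t,z,a).$$

We have $Q_t\le V_t$ and $\sum_a\pi_tQ_t=V_t+\eta\sum_a\pi_t\log\pi_t\ge V_t-\eta\log|A|$. Hence $\mathbb E_\mu[Y_t\mid h_t]\le0$.

Given $h_t$, $Y_t$ lies in an interval of length $2(1+H)$. Let $Y=\sum_{t=s+1}^{s+n}Y_t$ and $v=n(1+H)^2$. The Hoeffding–Azuma inequality gives $\mu(Y\ge y)\le e^{-y^2/2v}$ for $y>0$. Therefore

$$T=\tfrac12\exp\big((Y^+)^2/4v\big)\quad\text{satisfies}\quad\mathbb E_\mu T\le\tfrac12\Big(1+\int_1^\infty x^{-2}dx\Big)=1.$$

All these quantities, including $H$, are continuous in the marginal of $\mu$ on $M^N$. So $T$ is a test. If $T\le B$ on a path, then on that path

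$$\sum_{t=s+1}^{s+n}(u^\beta_t-u_t)\le2(1+H)\sqrt{n\log 2B}+2H+\eta n\log|A|.\tag{8}$$

*Step 2: rounding the problem.* Take two problems of the same dimensions. Suppose their payoffs differ by at most $\delta$, and their transition laws by at most $\delta$ in $\ell^1$. Spans are at most $N$, so each step of backward induction adds at most $\delta+N\delta$ to the largest difference between their functions $Q_t$ or $V_t$. These functions thus differ by at most $2N^2\delta$, and the spans by at most $4N^2\delta$.

The logit map is 2-Lipschitz from $\ell^\infty$ to $\ell^1$, so choice probabilities differ by at most $4mN^2\delta$ in $\ell^1$. By forward induction, the laws of the period-$t$ state and action differ by at most $5mN^3\delta$ in $\ell^1$. Hence $u_t$ changes by at most $6mN^3\delta$, and the same bound holds for $u^\beta_t$. For $\delta=1/(12mN^4)$, the regret on any window and the span each change by at most 1.

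Let $K=12mN^4|Z|$. Every problem is within $\delta$ of a *grid problem*, whose payoffs and transition probabilities are multiples of $1/K$. Given $|Z|$ and $|A|$, there are at most $(K+1)^{2d}$ grid problems and at most $2^d$ stationary rules. Number the pairs by $i\le(K+1)^{3d}$.

*Step 3: conclusion.* Give the test for pair $i$ and window $\{s+1,\dots,s+n\}$ the label $(N,|Z|,|A|,m,i,s+1,n)$. These labels are longer than those used for Proposition 2, so Lemma 1 applies to all the tests together. By (4), inequality (8) holds for every grid problem on every path, with

$$\log2B\le C'd\log(2Ndm/\varepsilon)$$

for an absolute constant $C'$. Step 2 extends the bound to every problem, which proves (6). □
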